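# Exchangeability martingales that do not consume quantum data

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeability martingales allow us to check the i.i.d. assumption on-line and then use the same examples for learning. For quantum examples this looks impossible, since measurement disturbs them. We show that it is possible, at no first-order cost in evidence, for examples of any finite dimension $d$. We assume that the examples can be stored and measured jointly, and we place no limits on computation.

First we show that an on-line measurement can return i.i.d. examples intact, whatever its outcome, exactly when it is a quantum analogue of a conformal predictor. Our main result concerns an arbitrary sequence of destructive batch tests, one for each sample size $n$. We construct a single non-consuming martingale that matches all of them on every source: out of $\ell$ bits of evidence it loses $O(\sqrt{\ell\log n}+d^2\log n)$. Neither term can be reduced in order in the worst case. Finally, one non-consuming martingale attains almost surely the optimal growth rate against every stationary ergodic source.

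## 1 Introduction

Guarantees for learning algorithms usually require i.i.d. or exchangeable examples. This is equally true when the examples are quantum systems: the standard analyses of tomography and state certification start from identical independent copies of an unknown state. A real device may drift, or may entangle its successive outputs, so the assumption needs to be checked.

For classical data this can be done on-line. A conformal predictor converts the examples into p-values, and a martingale bets against those p-values being independent and uniform. The check costs no data, because reading an example does not change it.

Two obstacles appear in the quantum case. A test normally uses up the examples that it was meant to certify. In addition, the best tests for different sample sizes can be incompatible measurements, so that performing one spoils the next. This paper overcomes both obstacles and finds the worst-case price of each.

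### 1.1 Related work

Conformal test martingales are due to Vovk et al. (2003). Our starting point is Fedorova et al. (2012), whose plug-in martingale matches the growth rate of any fixed positive continuous betting function applied to the same p-values, under stability and consistency assumptions. Vovk (2021) compares conformal martingales with arbitrary tests, for binary data and a fixed horizon. Vovk (2024) points out that optimal batch tests for different horizons need not fit into one process. Ramdas et al. (2022) construct e-processes for binary data, and Ryabko and Astola (2006) use universal codes to test against ergodic alternatives. All of this work is classical. Park and Simeone (2023) apply classical conformal prediction to the outcomes of quantum measurements.

Sequential quantum tests and change detectors are studied by Martínez Vargas et al. (2021), Li et al. (2022), Fanizza et al. (2023a) and Simpson et al. (2026); see also arXiv:2612.47396. These procedures are not required to return their data.

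Measurements built from permutations are well known. They are used for symmetrisation (Barenco et al., 1997), spectrum estimation (Keyl and Werner, 2001) and batch tests of the equality of states (Fanizza et al., 2023b). Operations that preserve a family of states are described by Lindblad (1999) and Koashi and Imoto (2002), and the necessity part of Theorem 1 is a fixed-point argument of that kind. Lemma 2 combines the pinching method of Hayashi (2002) with the de Finetti state of Christandl et al. (2009).

### 1.2 This paper

We are not aware of an earlier exchangeability martingale that returns quantum data intact, or of a comparison between such martingales and unrestricted tests. The main new tool is a way of refining a measurement so that it follows non-commuting tests while its null distribution stays exactly known.

Section 2 characterises non-consuming measurements (Theorem 1). Section 3 constructs the martingale, compares it with all batch tests (Theorem 2) and finds its growth rate on ergodic sources (Theorem 3). Section 4 proves the two lower bounds, and Section 5 discusses limitations.

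## 2 Exchangeability martingales

Logarithms are binary. We write $H$ for entropy and $D(\cdot\|\cdot)$ for quantum relative entropy, and use their standard properties freely (Watrous, 2018). We also need three operator facts.

- On positive definite operators, $\log$ is operator increasing and inversion is operator decreasing.
- *Jensen's inequality* (Hansen and Pedersen, 2003): if $N_x\ge0$, $\sum_xN_x=I$ and $c_x>0$, then $\sum_x(\log c_x)N_x\le\log\sum_xc_xN_x$.
- *Pinching* (Hayashi, 2002): if $X\ge0$ and the projectors $\Pi_1,\dots,\Pi_k$ sum to $I$, then $X\le k\sum_i\Pi_iX\Pi_i$.

### 2.1 Exchangeability

An example is a quantum system with space $\mathcal H=\mathbb C^d$, $d\ge2$. A *source* $\omega$ is a sequence of states $\omega_n$ on $\mathcal H^{\otimes n}$, each a marginal of the next. Diagonal states describe classical data with $d$ values. We identify an operator $X$ on the first $n$ examples with $X\otimes I$.

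Let $U_\pi$ permute the factors of $\mathcal H^{\otimes n}$. An operator is *invariant* if it commutes with every $U_\pi$. A source is *exchangeable* if all its states are invariant. Equivalently, it is a mixture of i.i.d. sources $\rho^{\otimes n}$ (Hudson and Moody, 1976).

Let $\mathcal A_n$ be the linear span of the $U_\pi$. The *shuffle* applies a random permutation and forgets it:
$$R_n(X)=\frac1{n!}\sum_\pi U_\pi XU_\pi^* .$$
Notice that $R_{n+k}(X\otimes Y)=R_{n+k}(R_n(X)\otimes R_k(Y))$.

Schur–Weyl duality gives $\mathcal H^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes W_\lambda$, where $\lambda$ runs over the partitions of $n$ with at most $d$ parts. The algebra $\mathcal A_n$ consists of all operators $\bigoplus_\lambda I\otimes X_\lambda$. The invariant operators are those of the form $\bigoplus_\lambda Y_\lambda\otimes I$, and they are spanned by the states $\rho^{\otimes n}$.

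Put $v_\lambda=\dim V_\lambda$ and $w_\lambda=\dim W_\lambda$. On $\mathcal A_n$ the shuffle replaces each $X_\lambda$ by the scalar $\operatorname{Tr}X_\lambda/w_\lambda$. Hence $R_n(XY)=R_n(YX)$ for $X,Y\in\mathcal A_n$.

The symmetric subspace of $(\mathcal H\otimes\mathcal H)^{\otimes n}$ has dimension
$$g_n=\sum_\lambda v_\lambda^2=\binom{n+d^2-1}{n}\le(n+1)^{d^2-1}.$$
If $\rho$ is the marginal of a uniformly random pure state on $\mathcal H\otimes\mathcal H$, the mean of $\rho^{\otimes n}$ is the de Finetti state (Christandl et al., 2009)
$$\zeta_n=\bigoplus_\lambda\frac{v_\lambda}{g_nw_\lambda}\,I_{V_\lambda\otimes W_\lambda}.\tag{1}$$
In particular, $\rho^{\otimes n}\le g_n\zeta_n$ for every $\rho$.

### 2.2 Martingales for testing

An on-line procedure receives the examples one at a time and may keep them. After the $n$th example it announces an outcome $y_n$ from a finite set of integers. The probability of the *record* $y=(y_1,\dots,y_n)$ is $\operatorname{Tr}\omega_nM_y$, where the *effects* $M_y$ satisfy
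$$M_y\ge0,\qquad M_\emptyset=1,\qquad\sum_cM_{yc}=M_y\otimes I.\tag{2}$$
We call such a family an *on-line measurement*. The effect of a set of records is the sum of their effects.

Every family (2) can be implemented. After the record $y$, use the Kraus operators $M_{yc}^{1/2}(M_y\otimes I)^{-1/2}$. The inverse is taken on the support, where the current state lies. The unnormalised state after the record $y$ is then $M_y^{1/2}\omega_nM_y^{1/2}$. We always use this implementation.

An *exchangeability martingale* is a sequence $S_n\ge0$ of functions of the record, with $S_0=1$, that is a martingale under every exchangeable source. By Ville's inequality, under such a source it ever reaches $C$ with probability at most $1/C$.

A *batch test* $E_n$ is any measurement of the first $n$ examples with finitely many non-negative values whose mean is at most 1 under every $\rho^{\otimes n}$. It may destroy the examples. A test of level $2^{-\ell}$ is the special case with values $2^\ell$ and $0$. By Jensen's inequality and data processing,
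$$\mathbf E_\omega\log E_n\le D_n(\omega):=\inf_{\xi\text{ exchangeable}}D(\omega_n\|\xi_n).\tag{3}$$
The value $S_n$ of an exchangeability martingale is itself a batch test.

### 2.3 On-line calculation of p-values

An on-line measurement is *non-consuming* if for each $n$ there are completely positive maps $\Phi_y$, acting on operators on $\mathcal H^{\otimes n}$ and having effects $M_y$, such that $\Phi_y(\rho^{\otimes n})$ is a multiple of $\rho^{\otimes n}$ for all $y$ and $\rho$. Thus, whenever we stop and whatever we have seen, i.i.d. examples can be handed back intact.

We call the measurement *conformal* if there are numbers $P(y)$ with
$$M_y\in\mathcal A_n,\qquad R_n(M_y)=P(y)I\tag{4}$$
for all $n$ and all records of length $n$. The second condition is the Neyman structure of classical permutation tests. By (2), $P$ is a probability law on records. With independent uniform $\theta_n\in[0,1]$, define
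$$p_n=\sum_{c>y_n}P(c\mid y_1,\dots,y_{n-1})+\theta_nP(y_n\mid y_1,\dots,y_{n-1}).$$
Unlike a classical conformal predictor, a conformal measurement may adapt to its earlier outcomes.

**Theorem 1.** *An on-line measurement is non-consuming if and only if it is conformal. A conformal measurement has the following properties.*

*(a) Under every exchangeable source the record has law $P$, and the p-values are independent and uniform.*

*(b) Under every exchangeable source, given any record of length $n$, a shuffle of the first $n$ examples restores the original state of the whole source.*

*(c) Under every source, an invariant measurement of the first $n$ examples made after step $n$ has the same outcome distribution as without monitoring.*

*Proof.* Assume (4), and let $\xi$ be an invariant state of $N\ge n$ examples. Then $\xi$ commutes with $M_y$. Applying $R_n$ to the first $n$ factors gives
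$$R_n\bigl(M_y^{1/2}\xi M_y^{1/2}\bigr)=R_n(M_y)\,\xi=P(y)\,\xi .$$
This proves (b), non-consumption and the claim about the record. Each $p_n$ is then uniform given the past, which proves (a). For an invariant $X$ we have $\sum_yM_y^{1/2}XM_y^{1/2}=X$, which proves (c).

Conversely, let the measurement be non-consuming. The channel $\Phi=\sum_y\Phi_y$ fixes every $\rho^{\otimes n}$, and therefore every invariant operator. For an invariant Hermitian $X$, summing over the Kraus operators $K$ of all the $\Phi_y$ gives
$$\sum_K[X,K][X,K]^*=X\Phi(I)X-X\Phi(X)-\Phi(X)X+\Phi(X^2)=0 .$$
So each $K$ commutes with all invariant operators and lies in $\mathcal A_n$.

Now sum only over the Kraus operators of $\Phi_y$. We get $M_y=\sum K^*K\in\mathcal A_n$. The choice $\rho=I/d$ shows that $\sum KK^*$ is a multiple of $I$. Hence so is $R_n(M_y)=R_n(\sum KK^*)$. ∎

## 3 Martingales based on p-values

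Take a conformal measurement and a law $Q$ on records that vanishes wherever $P$ does. By Theorem 1,
$$S_n=\frac{Q(y_1,\dots,y_n)}{P(y_1,\dots,y_n)}$$
is an exchangeability martingale. It has the familiar form $\prod_{i\le n}f_i(p_i)$, where each betting function $f_i$ is a step function determined by the earlier p-values. We call it a *non-consuming martingale*.

### 3.1 Previous approach: measuring first

To use a classical martingale, one would measure each example on arrival, perhaps adaptively. All effects are then tensor products. Besides consuming the data, this can miss nearly all the evidence.

A source is *stationary* if discarding its first example leaves it unchanged. A stationary source is *ergodic* if, for every observable of finitely many examples, the variance of the average of its first $n$ translates tends to zero. For a stationary source put
$$h(\omega)=\lim_n\frac{H(\omega_n)}n,\qquad\gamma(\omega)=H(\omega_1)-h(\omega).$$
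Theorem 3 will show that $\gamma(\omega)$ is the optimal growth rate when $\omega$ is ergodic.

**Proposition 1.** *For every $\varepsilon>0$ there is an ergodic qubit source with $\gamma(\omega)\ge1-\varepsilon$ on which every exchangeability martingale with product effects satisfies $\mathbf E_\omega\log S_n\le\varepsilon n+O(1)$.*

*Proof.* For large $k$ there is a unit vector $\phi$ of $k$ qubits whose squared overlap with every product unit vector is at most $8k^22^{-k}$ (Gross et al., 2009). Choose $k$ with $\log(8k^2)\le\varepsilon k$. Let the source emit independent copies of $\phi$, starting at a uniformly random position in the first copy. It is ergodic and has $h(\omega)=0$.

Measuring all qubits of $\phi$ in the eigenbasis of $\omega_1$ gives entropy at least $k-\log(8k^2)$. By subadditivity and concavity this entropy is at most $kH(\omega_1)$. So $\gamma(\omega)\ge1-\varepsilon$.

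Expand each factor of a product effect in its eigenvectors. The overlap bound shows that every record is at most $(8k^2)^{n/k+2}$ times as likely under $\omega$ as under $(I/2)^{\otimes n}$. Hence $\mathbf E_\omega S_n\le(8k^2)^{n/k+2}$. ∎

### 3.2 New non-consuming approach

#### 3.2.1 The martingale

A *nonconformity operator* for $n$ examples is a positive definite $\Lambda\in\mathcal A_n$ with $R_n(\Lambda)\le I$. Its large eigenvalues mark states that are unlikely under exchangeability. Tensor products and mixtures of nonconformity operators are again nonconformity operators.

We want to follow a sequence $\Lambda_1,\Lambda_2,\dots$ of such operators, which need not commute. The basic step splits the current effect into two parts. One has a small, exactly known null probability. The other vanishes on a prescribed subspace.

**Lemma 1.** *Let $M\in\mathcal A_n$ satisfy $0\le M\le I$ and $R_n(M)=PI$, where $P>0$. Let $\Pi\in\mathcal A_n$ be a projector with $R_n(\Pi)\le\alpha PI$, where $0<\alpha<1$. Then $M=M_0+M_1$, with $M_0,M_1\ge0$ in $\mathcal A_n$, such that*
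$$M_0\Pi=0,\qquad R_n(M_1)=\alpha PI .$$

*Proof.* Let $G\in\mathcal A_n$ project onto the range of $M^{1/2}\Pi$. In each block $\lambda$ the rank of $G$ is at most that of $\Pi$, so $R_n(G)\le\alpha PI$. Put $A=M^{1/2}(I-G)M^{1/2}$. Then $0\le A\le M$ and $A\Pi=0$, and
$$R_n(A)=PI-R_n(GMG)\ge PI-R_n(G)\ge(1-\alpha)PI .$$
The operator $R_n(A)$ is a scalar in each block. Therefore $M_0=(1-\alpha)P\,R_n(A)^{-1}A$ satisfies $0\le M_0\le A$, $M_0\Pi=0$ and $R_n(M_0)=(1-\alpha)PI$. Take $M_1=M-M_0$. ∎

---

**Algorithm 1: A non-consuming martingale**

**Input:** nonconformity operators $\Lambda_1,\Lambda_2,\dots$

Set $M=P=Q=1$. For $n=1,2,\dots$:

1. Receive example $n$. Replace $M$ by $M\otimes I$, and put $\beta=(n+1)^{-2}$.
2. Put $\alpha=\beta^2Q$. Let $\Pi$ be the spectral projector of $\Lambda_n$ for the eigenvalues above $1/(\alpha P)$. If $\Pi=0$, go to step 6.
3. Split $M=M_0+M_1$ by Lemma 1, and perform this refinement as in Section 2.2.
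4. If the outcome is 1 (an *alarm*), replace $(M,P,Q)$ by $(M_1,\alpha P,\beta Q)$ and return to step 2.
5. If the outcome is 0, replace $(M,P,Q)$ by $(M_0,(1-\alpha)P,(1-\beta)Q)$.
6. Output the number $y_n$ of alarms at time $n$, and $S_n=Q/P$.

---

Lemma 1 applies because $\Pi\le\alpha P\Lambda_n$. Each alarm multiplies the threshold in step 2 by at least 16, so $y_n$ takes finitely many values. The relation $R_n(M)=PI$ holds throughout, and every split divides $Q$ between its two branches. Hence $S$ is a non-consuming martingale.

#### 3.2.2 Comparison with all batch tests

For $\ell\ge0$ define
$$\Delta_n(\ell)=6\sqrt{\ell\log(n+1)}+2d^2\log(n+1).$$

**Theorem 2.** *For every sequence of batch tests $E_1,E_2,\dots$ there is a non-consuming martingale $S\ge1/2$ such that, for every source $\omega$, every $n\ge1$ and every $\ell\ge0$,*
$$\mathbf P_\omega\{\log S_n\ge\ell-\Delta_n(\ell)\}\ \ge\ \mathbf P_\omega\{\log E_n\ge\ell\}-(n+1)^{-3/2}.\tag{5}$$
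*Moreover, whenever $L=\mathbf E_\omega\log E_n$ is non-negative,*
$$\mathbf E_\omega\log S_n\ge L-\Delta_n(L).\tag{6}$$

On the right of (5), $E_n$ acts on untouched examples and may destroy them. An experimenter could in general perform only one of the tests $E_n$. On the left there is one procedure, which competes with all of them and has the properties in Theorem 1. Nothing is assumed about the source, which may be non-stationary and entangled. For fixed $d$ the loss is $o(\ell)$ as soon as $\ell/\log n\to\infty$.

The proof rests on two lemmas. Write $\nu=\log(n+1)\ge1$ and $\kappa=\log(2g_n^2)$, so that $\kappa+1\le2d^2\nu$.

**Lemma 2.** *If $X\ge0$ and $\operatorname{Tr}\zeta_nX\le1$, then $X\le2^\kappa\Lambda$ for some nonconformity operator $\Lambda$.*

*Proof.* Choose an orthonormal basis in each $V_\lambda$. The projectors $|e\rangle\langle e|\otimes I$, for basis vectors $e$, sum to $I$, and there are at most $g_n$ of them. Pinching gives
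$$X\le g_n\bigoplus_\lambda I\otimes X_\lambda,$$
where $X_\lambda$ is the partial trace over $V_\lambda$ of the diagonal block $\lambda$ of $X$. By (1), $\operatorname{Tr}X_\lambda/w_\lambda\le g_n$. So we can take $\Lambda=\frac12\bigl(I+g_n^{-1}\bigoplus_\lambda I\otimes X_\lambda\bigr)$. ∎

**Lemma 3.** *Algorithm 1 has $S_n\ge1/2$. With $Z_n=\bigl(\sqrt{\log(2S_n)}+3\sqrt\nu\bigr)^2$, its effects at time $n$ satisfy*
$$\sum_y2^{-Z_n(y)}M_y\le(n+1)^{-3}\Lambda_n^{-1}.\tag{7}$$

*Proof.* Fix a record $y$ of length $n$. Let $\tau$ and $\Pi$ be the last threshold and projector computed at time $n$. Whichever way the loop ended, $M_y\Pi=0$. Hence
$$M_y\le I-\Pi\le\tau\Lambda_n^{-1}.$$
Since $P$ and $Q$ never increase,
$$\tau\le\frac{(n+1)^4}{P(y)Q(y)}=2^{4\nu}\frac{S_n}{Q(y)^2}.\tag{8}$$

Let the alarms occur at times $n_1\le\dots\le n_k\le n$. Put $c_j=2\sum_{i\le j}\log(n_i+1)$, with $c_0=0$. The $j$th alarm multiplies the capital $Q/P$ by $\beta/\alpha$. This is the reciprocal of the new value of $Q$, so it is at least $2^{c_j}$.

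Outcome 0 occurs at most once at each time. It multiplies both $Q$ and the capital by at least $1-\beta$. Since $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$, we obtain
$$s:=\log(2S_n)\ge\sum_{j\le k}c_j\ge0,\qquad Q(y)\ge2^{-c_k-1}.$$
Summing $c_j^2-c_{j-1}^2\le4\nu c_j$ gives $c_k\le2\sqrt{\nu s}$. Therefore
$$\frac{S_n}{Q(y)^3}\le2^{s+6\sqrt{\nu s}+2}=2^{Z_n-9\nu+2}.$$
Together with (8) and $\nu\ge1$, this yields $2^{-Z_n(y)}M_y\le2^{-3\nu}Q(y)\Lambda_n^{-1}$. Summing over $y$ proves (7). ∎

*Proof of Theorem 2.* Let $E_n$ take the value $x$ with effect $N_x$. The operator $X=\sum_xxN_x$ satisfies $\operatorname{Tr}\zeta_nX\le1$. Let $\Lambda_n$ be given by Lemma 2, and run Algorithm 1.

The function $\varphi(z)=\bigl(\sqrt{z_+}-3\sqrt\nu\bigr)_+^2$ is non-decreasing and convex. It satisfies $\varphi(z)\ge z-6\sqrt{z_+\nu}$. Consequently
$$\log S_n=\varphi(Z_n)-1,\qquad\varphi(\ell-\kappa)-1\ge\ell-\Delta_n(\ell).\tag{9}$$

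Let $T$ be the effect of $\{\log E_n\ge\ell\}$ and $F$ the effect of $\{Z_n<\ell-\kappa\}$. By the two lemmas,
$$T\le2^{\kappa-\ell}\Lambda_n,\qquad F\le2^{\ell-\kappa}(n+1)^{-3}\Lambda_n^{-1}.$$
Hence
$$\|T^{1/2}F^{1/2}\|\le\|T^{1/2}\Lambda_n^{-1/2}\|\,\|\Lambda_n^{1/2}F^{1/2}\|\le(n+1)^{-3/2}.$$
The operator $T+F$ has the same norm as the Gram matrix
$$\begin{pmatrix}T&T^{1/2}F^{1/2}\\F^{1/2}T^{1/2}&F\end{pmatrix}.$$
Since $T,F\le I$, this norm is at most $1+(n+1)^{-3/2}$. So
$$1-\operatorname{Tr}\omega_nF\ge\operatorname{Tr}\omega_nT-(n+1)^{-3/2},$$
and (5) follows from (9).

For (6), apply the operator Jensen inequality and the monotonicity of $\log$ to (7). This gives
$$\mathbf E_\omega Z_n\ge\operatorname{Tr}\omega_n\log\Lambda_n.\tag{10}$$
The same two facts applied to $X\le2^\kappa\Lambda_n$ give $\operatorname{Tr}\omega_n\log\Lambda_n\ge L-\kappa$. (If $E_n$ can vanish, add a positive constant and let it tend to zero.) Now (9) and the convexity of $\varphi$ give (6). ∎

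The same construction approaches the information-theoretic limit (3).

**Corollary 1.** *For any states $\sigma_n$ on $\mathcal H^{\otimes n}$, $n\ge1$, there is a non-consuming martingale $S\ge1/2$ that satisfies (6) with*
$$L=D_n(\omega)-D(\omega_n\|\sigma_n)$$
*for all sources $\omega$ and all $n$ such that $L\ge0$.*

*Proof.* Lemma 2 with $X=\zeta_n^{-1/2}\sigma_n\zeta_n^{-1/2}$ gives $\sigma_n\le2^\kappa\zeta_n\Lambda_n$, where $\zeta_n$ and $\Lambda_n$ commute. Taking logarithms,
$$\operatorname{Tr}\omega_n\log\Lambda_n\ge D(\omega_n\|\zeta_n)-D(\omega_n\|\sigma_n)-\kappa\ge L-\kappa.\tag{11}$$
Conclude with (9) and (10) as before. ∎

Taking $\sigma_n=\omega_n$ shows that every source with $D_n(\omega)/\log n\to\infty$ has a non-consuming martingale with $\mathbf E_\omega\log S_n\sim D_n(\omega)$.

The source need not be known. Take $\sigma_n=\frac1n\sum_{t=1}^n\zeta_t\otimes\zeta_{n-t}$, with $\zeta_0=1$. If independent examples change once from one state to another, then $\omega_n\le ng_n^2\sigma_n$. So one martingale satisfies
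$$\mathbf E_\omega\log S_n\ge D_n(\omega)-6\sqrt{D_n(\omega)\log(n+1)}-4d^2\log(n+1)$$
for both states unknown and for every change time.

#### 3.2.3 Growth rate on ergodic sources

**Theorem 3.** *For each $d$ there is a non-consuming martingale such that, for every stationary ergodic source $\omega$,*
$$\liminf_{n\to\infty}\frac1n\log S_n\ge\gamma(\omega)\quad\text{almost surely}.$$
*For every such source, all batch tests $E_n$ and every $\varepsilon>0$, we have $\mathbf P_\omega\{\log E_n\ge n(\gamma(\omega)+\varepsilon)\}\to0$.*

Thus knowing the source, fixing the horizon and destroying the data together give no better rate. We first identify the growth of $D_n$.

**Lemma 4.** *For a stationary ergodic source, $D_k(\omega)/k\to\gamma(\omega)$.*

*Proof.* Put $\rho=\omega_1$. The choice $\xi_k=\rho^{\otimes k}$ in (3) gives the upper bound. For the lower bound let $\bar\omega=R_k(\omega_k)$. For every invariant $\xi_k$,
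$$D(\omega_k\|\xi_k)=D(\bar\omega\|\xi_k)+H(\bar\omega)-H(\omega_k)\ge H(\bar\omega)-H(\omega_k).$$
It suffices to prove $\liminf_kH(\bar\omega)/k\ge H(\rho)$.

For an orthonormal basis $(e_i)$ of $\mathcal H$, the vector $(\bar\omega^{1/2}\otimes I)(\sum_ie_i\otimes e_i)^{\otimes k}$ purifies $\bar\omega$. It is symmetric in its $k$ pairs of systems. Any $j$ of these pairs therefore have entropy at most $\log g_j$, and mutual information at most $2\log g_j$ with the rest. Discarding systems does not increase mutual information. Adding the examples in groups of $j$, we obtain
$$H(\bar\omega)\ge\lfloor k/j\rfloor\bigl(H(\bar\omega^{(j)})-2\log g_j\bigr),\tag{12}$$
where $\bar\omega^{(j)}$ is the marginal on $j$ examples.

For a Hermitian $X$ on $\mathcal H$, let $\bar X$ be the average of its $k$ translates. For fixed $j$,
$$\operatorname{Tr}\bar\omega^{(j)}(X_1\otimes\dots\otimes X_j)=\operatorname{Tr}\omega_k\bar X_1\cdots\bar X_j+O(1/k).$$
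By ergodicity and Cauchy–Schwarz, we can replace $\bar X_j,\dots,\bar X_1$ in turn by their means, with error $o(1)$. Hence $\bar\omega^{(j)}\to\rho^{\otimes j}$. Divide (12) by $k$, let $k\to\infty$, and then let $j\to\infty$. ∎

*Proof of Theorem 3.* Write $\gamma=\gamma(\omega)$ and $\rho=\omega_1$. We begin with the second claim.

The quantum Shannon–McMillan theorem (Bjelaković et al., 2004) provides projectors $\Pi_n$ with
$$\operatorname{Tr}\omega_n\Pi_n\to1,\qquad\Pi_n\omega_n\Pi_n\le2^{-n(h(\omega)-\varepsilon/3)}I .$$
Let $\Pi_n'$ be the spectral projector of $\rho^{\otimes n}$ for the eigenvalues at least $2^{-n(H(\rho)+\varepsilon/3)}$. Ergodicity, applied to $-\log\rho$ on the support of $\rho$, gives $\operatorname{Tr}\omega_n\Pi_n'\to1$. So $\omega_n$ is within $o(1)$ in trace norm of
$$\Pi_n'\Pi_n\omega_n\Pi_n\Pi_n'\le2^{n(\gamma+2\varepsilon/3)}\rho^{\otimes n}.$$
Markov's inequality under $\rho^{\otimes n}$ proves the claim.

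For the first claim, choose for each $k$ a countable dense set of nonconformity operators for $k$ examples. List them all as $\Gamma_1,\Gamma_2,\dots$, where $\Gamma_j$ acts on $k_j$ examples. Run Algorithm 1 with
$$\Lambda_n=\sum_{j\ge1}2^{-j}\,\Gamma_j^{\otimes\lfloor n/k_j\rfloor}\otimes I .$$
The series converges because nonconformity operators have trace at most $d^n$. Since $S\ge1/2$, we may assume $\gamma>0$. Fix $0<a<b<\gamma$ and $\delta>0$.

By Lemma 4 and (11) with $\sigma_k=\omega_k$, some $\Gamma=\Gamma_j$, acting on $k$ examples, satisfies
$$\tfrac1k\operatorname{Tr}\omega_k\log\Gamma>\gamma-\delta(\gamma-b).$$
Consider a separate experiment in which $\Gamma$ is measured on consecutive blocks. Its outcomes $G_1,G_2,\dots$ form a classical stationary sequence. By Birkhoff's theorem, $\frac1n\sum_{i\le n/k}\log G_i$ converges almost surely to a variable $G$ with $\mathbf EG>\gamma-\delta(\gamma-b)$.

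The products of the $G_i$ are batch tests, so $G\le\gamma$ almost surely by the second claim. Markov's inequality gives $\mathbf P\{G\le b\}\le\delta$. Hence, for all large $N_0$ and all $N\ge N_0$, the event
$$\prod_{i\le n/k}G_i\ge2^{bn}\quad\text{for all }N_0\le n\le N$$
has probability at least $1-2\delta$. Let $\Pi$ be its projector.

Now return to Algorithm 1, and let $F_n$ be the effect of $\{\log S_n<an\}$. By (7),
$$F_n\le2^{an+o(n)}\Lambda_n^{-1}\le2^{j+an+o(n)}(\Gamma^{-1})^{\otimes\lfloor n/k\rfloor}.$$
So $\|\Pi F_n\Pi\|\le2^{-(b-a)n+o(n)}$ for $N_0\le n\le N$, where the $o(n)$ term does not depend on $N_0$ or $N$.

The effect $F$ of the union of these events satisfies $F\le I$ and $F\le\sum_{n=N_0}^NF_n$. Pinching gives
$$\operatorname{Tr}\omega_NF\le2\|\Pi F\Pi\|+2\operatorname{Tr}\omega_N(I-\Pi)\le2\sum_{n\ge N_0}2^{-(b-a)n+o(n)}+4\delta .$$
Let $N\to\infty$ and then $N_0\to\infty$. The probability that $\log S_n<an$ infinitely often is at most $4\delta$. Since $\delta>0$ and $a<\gamma$ were arbitrary, the theorem follows. ∎

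## 4 Lower bounds

The two terms of $\Delta_n$ have different causes. We give one source for each.

### 4.1 The price of testing on-line

The square-root term is paid even by procedures that destroy the data and are not martingales.

**Theorem 4.** *Let $d=2$, and let $t\ge4$ and $4\le B\le2^t$ be integers. There are batch tests $E_1,\dots,E_N$ and a number $L\ge\frac12B^2\log N$ with the following property. Take any on-line measurement and any functions $S_n\ge0$ of its record, each with mean at most 1 under the maximally mixed source. Then for some $n\le N$ and some source, $\log E_n$ is almost surely a constant $\ell\in[0,L]$, and*
$$\mathbf E\log S_n<\ell-\tfrac1{64}\sqrt{L\log N}.$$

Since $B$ can be arbitrarily large, no multiple of $\log n$ can absorb this loss. The source emits bursts of evidence at times that are in superposition. A procedure that keeps up must learn these times, and doing so erases evidence that is needed later.

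*Proof.* **The source.** Put $m=2^t$, $r=Bt$, $a=2r+4t$ and $L=Ba$. There are $B$ periods. Each consists of $m$ slots of $2r$ qubits, followed by a clock of $4t$ qubits. We have $2B^2t\le L\le4B^2t$, and the total length satisfies $N\le Lm\le2^{4t}$. Hence $L\ge\frac12B^2\log N$ and $\sqrt{L\log N}\le4r$.

On a two-qubit singlet, $\rho^{\otimes2}$ acts as the scalar $\det\rho\le1/4$. Products of singlets span a two-dimensional space on four qubits. So the clock has orthonormal vectors $|1\rangle,\dots,|m\rangle$ on which every $\rho^{\otimes4t}$ acts as $(\det\rho)^{2t}$.

Let $\Pi_j$ project slot $j$ onto a product of $r$ singlets and act trivially on the other slots. Let $U_j$ exchange slots 1 and $j$. Define an isometry from the slots into the whole period, and a projector, by
$$V=m^{-1/2}\sum_jU_j\otimes|j\rangle,\qquad\Pi=V\Pi_1V^* .$$
Under an i.i.d. source, $\Pi_j$ has probability $(\det\rho)^r\le2^{-2r}$ and $\Pi$ has probability $(\det\rho)^{r+2t}\le2^{-a}$. Both bounds are attained at $\rho=I/2$. Put $\psi=\Pi/\operatorname{Tr}\Pi$ and $\psi_j=\Pi_j/\operatorname{Tr}\Pi_j$, and write $\mu$ for any maximally mixed state.

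**The tests.** At the end of slot $j$ of period $b$, the test measures $\Pi^{\otimes(b-1)}\otimes\Pi_j$. It pays $2^{\ell_b}$ on success and 0 otherwise, where $\ell_b=(b-1)a+2r$. It succeeds surely on $\psi^{\otimes(b-1)}\otimes\psi_j$. The test $E_N$ pays $2^L$ on $\Pi^{\otimes B}$ and succeeds surely on $\psi^{\otimes B}$. The remaining tests equal 1.

Suppose the conclusion fails. Then $\mathbf E\log S_n\ge\ell-r/16$ for each of these pairs of a time and a state.

**The record reveals the slot.** Consider the state $\psi^{\otimes(b-1)}\otimes\psi_j\le2^{\ell_b}\mu$. At the end of slot $j$, the variable $X=\log S_n-\ell_b$ has $\mathbf EX_+\le\mathbf E2^X\le1$. Its negative part therefore has mean at most $r/16+1\le r/8$. So $\mathbf P\{X<-r\}\le1/8$.

At the end of an earlier slot of period $b$, the state of the examples received is at most $2^{\ell_b-2r}\mu$. There $\log S_n\ge\ell_b-r$ has probability at most $2^{-r}$, and $m2^{-r}\le1/8$.

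Thus, with probability at least $3/4$, slot $j$ is the first slot of period $b$ at whose end $\log S_n\ge\ell_b-r$. Let the slot $J$ be uniformly random, and let $Y$ be the record just before the clock of period $b$ arrives. Fano's inequality gives
$$H(J\mid Y)\le1+t/4\le t/2.\tag{13}$$

**Revealing the slot loses evidence.** The procedure's memory consists of the stored examples and the classical record. Let $K_b$ be the relative entropy between its states after period $b$ under $\psi^{\otimes B}$ and under $\mu$, with $K_0=0$. Let $\eta$ and $\eta^0$ be the corresponding states of the memory together with the clock of period $b$, just before that clock arrives.

Let $\mathcal D$ dephase the clock in a basis extending $|1\rangle,\dots,|m\rangle$. The state $\eta^0$ is a product with a maximally mixed clock, so
$$D(\eta\|\eta^0)=D(\mathcal D\eta\|\eta^0)+H(\mathcal D\eta)-H(\eta).\tag{14}$$
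We have $\mathcal D\psi=\frac1m\sum_j\psi_j\otimes|j\rangle\langle j|$ and $D(\mathcal D\psi\|\mu)=a-t$. The procedure has not yet touched the clock. Data processing therefore bounds the first term of (14) by $K_{b-1}+a-t$.

Dephasing a state $\chi$ with projectors $P_j$ raises its entropy by at most the entropy of the outcome $j$. Indeed, $P_j\chi P_j$ has the same non-zero spectrum as $\chi^{1/2}P_j\chi^{1/2}$; the latter operators sum to $\chi$, and entropy is concave. Apply this conditionally on the classical record. By (13),
$$H(\mathcal D\eta)-H(\eta)\le H(J\mid Y)\le t/2.$$

Processing the clock cannot increase relative entropy, so $K_b\le K_{b-1}+a-t/2$. Under $\psi^{\otimes B}$ we get $\mathbf E\log S_N\le K_B\le L-r/2$, a contradiction. ∎

### 4.2 The price of returning the data

**Theorem 5.** *Fix $d$. For all large $n$ there are a batch test $E_n$ and a state of $n$ examples under which*
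$$\log E_n\ge\binom d2\log n-O(\log\log n)$$
*almost surely, whereas every non-consuming martingale has $\mathbf E\log S_n\le0$.*

*Proof.* Constants in this proof depend on $d$. There are at most $(n+1)^{d-1}$ partitions $\lambda$, and $\sum_\lambda v_\lambda^2=g_n$. So some $\lambda$ has $v=v_\lambda\ge cn^{d(d-1)/2}$. Write the block $\lambda$ of $\rho^{\otimes n}$ as $A_\rho\otimes I/w_\lambda$, where $\operatorname{Tr}A_\rho\le1$.

Take a net of states $\rho$ with mesh $1/(nv)$ in trace norm and size $n^{O(1)}$. A standard complex Gaussian vector $z\in V_\lambda$ satisfies
$$\mathbf E\exp(\langle z,A_\rho z\rangle/2)=\det(I-A_\rho/2)^{-1}\le2 .$$
By a union bound, some $z$ has $\|z\|^2\ge v/2$ and $\langle z,A_\rho z\rangle=O(\log n)$ throughout the net.

Put $e=z/\|z\|$ and $\Pi=|e\rangle\langle e|\otimes I_{W_\lambda}$. Since $\|\rho^{\otimes n}-\rho'^{\otimes n}\|_1\le n\|\rho-\rho'\|_1$,
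$$q:=\sup_\rho\operatorname{Tr}\rho^{\otimes n}\Pi=O(\log n)/v .$$
Let $E_n$ pay $1/q$ on $\Pi$, and take the state $\Pi/w_\lambda$. This state is invariant. By (4), the record of any conformal measurement has its null law, so $\mathbf ES_n=1$. ∎

## 5 Discussion and conclusions

For classical data, distribution-free p-values are a convenient way of obtaining a martingale. For quantum data, a distribution-free record is forced by the requirement that the examples be returned intact. Theorem 2 shows that this requirement costs little: measurements built from permutations recover, to first order, the evidence of any sequence of batch tests, provided that evidence is much larger than $d^2\log n$.

*Remark.* Lemmas 1 and 3 use only the block structure of $\mathcal A_n$, so they hold in the abstract group algebra of the symmetric group. Choosing the dense family in Theorem 3 in these group algebras gives one procedure for all finite $d$.

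Three limitations remain.

- The procedure keeps the examples in a quantum memory until monitoring stops. We have not bounded its circuit complexity.
- Our results on power are for finite dimension. Theorem 5 rules out a dimension-free version of Theorem 2, but not an infinite-dimensional version of Theorem 3.
- Theorem 4 uses evidence that is sublinear in the horizon. We have not determined whether the factor $\sqrt{\log n}$ is needed when the evidence is proportional to $n$.
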